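# PREVALENCE AND MINIMAX OPTIMIZATION: DEGENERATE SOLUTIONS THAT SURVIVE RANDOM PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems $\max\{f_1(x),\dots,f_m(x)\}\to\min$, $x\in R^n$, with $m,n\geqslant2$ and no convexity assumptions. A solution is called degenerate if the gradients of the active functions are affinely dependent. We show that no random perturbation removes degeneracy from all $C^1$ problems. For every probability law on the $C^1$ perturbations and every $\epsilon>0$ there is a $C^1$ problem such that, with probability greater than $1-\epsilon$, the perturbed problem is solvable and all its solutions are degenerate. Thus the degenerate problems form a set of the first category which is not Haar null. For perturbations by constants and a common linear function we find the exact smoothness required: almost every such perturbation of every $C^{1,\alpha}$ problem has only nondegenerate solutions if and only if $\alpha\geqslant(n-1)/(n+1)$.

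*Mathematics subject classification (2020):* 49J35, 90C31, 28C20, 58K05.

*Key words and phrases:* Minimax problem, Haar null set, generic property, constraint qualification, Sard theorem.

## 1. Introduction

The local analysis of a minimax problem [6] is usually carried out under the assumption that the gradients of the active functions are affinely independent at the solution. This cannot be checked in advance, so one wants to know that it fails only exceptionally. In a partial answer to a question of Rubinov, Zaslavski [15] studied coercive problems $\max\{f,g\}\to\min$ with $f,g\in C^1(R^n)$ and $f$ convex. He proved that those having a solution $z$ with

$$f(z)=g(z),\qquad \nabla f(z)=\nabla g(z) \tag{1.1}$$

form a closed nowhere dense set.

A nowhere dense set can have large probability, and it is natural to ask whether a random perturbation removes (1.1) almost surely. The known results of this kind need more structure. Spingarn and Rockafellar [12] treated nonlinear programs with a $C^2$ objective and $C^n$ constraints by means of Sard's theorem. Semialgebraic problems are treated in [3, 7], and a related nondegeneracy property of convex problems in [8]. In the opposite direction, $C^1$ functions can have large sets of critical values [9, 14] and of tangent planes [4]. These examples produce degenerate points, but do not force a minimizer to be one of them. Almost sure failure of a related regularity property in certain structured random models is shown in [13].

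In this paper we prove that, without convexity and for $n\geqslant2$, the answer in the class $C^1$ is negative for *every* law of the perturbation. We also determine exactly how much smoothness the perturbations of [12] need in order to make the active gradients independent.

We write $(x,y)$ for the scalar product and $|\cdot|$ for Euclidean and operator norms. Let $n\geqslant1$ and $m\geqslant2$. Denote by $\mathscr M$ the space of $C^1$ maps $F=(f_1,\dots,f_m):R^n\to R^m$, with the topology of uniform convergence of $F$ and $DF$ on bounded sets. It is a separable Fréchet space. For $0<\alpha\leqslant1$ we write $F\in C^{1,\alpha}$ if $DF$ is locally Hölder with exponent $\alpha$, and $C^{1,0}$ means $C^1$. Set

$$\max F=\max\{f_1,\dots,f_m\},\qquad v(F)=\inf(\max F),\qquad \mathbf 1=(1,\dots,1)\in R^m,$$

and $\Delta y=(y_1-y_m,\dots,y_{m-1}-y_m)$ for $y\in R^m$.

A *solution* of $F$ is a global minimizer of $\max F$. An index $i$ is *active* at $x$ if $f_i(x)=\max F(x)$. At every local minimizer of $\max F$ the following necessary condition holds [6]:

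$$0\in\operatorname{conv}\{\nabla f_i(x):\ i\text{ is active at }x\}. \tag{1.2}$$

A point has *type* $(s,k)$ if exactly $s$ indices are active and the affine hull of their gradients has dimension $k$. The *degenerate types* are those with

$$2\leqslant s\leqslant m,\qquad 0\leqslant k\leqslant\min\{n,s-2\}.$$

Thus (1.1) is type $(2,0)$. Denote by $G(s,k)$ the set of all $F\in\mathscr M$ having a solution of type $(s,k)$.

A Borel set $A\subset\mathscr M$ is *Haar null* if some Borel probability measure vanishes on all its translates. The complement of $A$ is then called *prevalent* [5, 10]. The *canonical perturbations* of $F$ are

$$F_{u,b}(x)=F(x)+(u,x)\mathbf 1+b,\qquad u\in R^n,\ b\in R^m.$$

We first record two cases in which random affine perturbations remove (1.1).

PROPOSITION 1.1. *Let $f,g\in C^1(R^n)$. Assume either that $f$ is convex, or that $f,g\in C^{1,\alpha}$ with $\alpha>(n-1)/(2n+1)$. Then for almost all pairs of affine functions $\ell_1,\ell_2$ the problem $(f+\ell_1,g+\ell_2)$ has no solution of type $(2,0)$.*

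Our main results are the following two theorems.

THEOREM 1.1. *Let $(s,k)$ be a degenerate type with $s\leqslant n$, let $\mu$ be a Borel probability measure on $\mathscr M$, and let $\epsilon>0$. Then there are $F\in\mathscr M$ and a compact set $K\subset\mathscr M$ with $\mu(K)>1-\epsilon$ such that, for every $\Phi\in K$, the problem $F+\Phi$ has a solution and all its solutions have type $(s,k)$.*

THEOREM 1.2. *Let $(s,k)$ be a degenerate type, let $0\leqslant\alpha\leqslant1$, and set*

$$\alpha(s,k)=\frac{n-s+1}{n+s-1-2k}.$$

(a) *If $\alpha\geqslant\alpha(s,k)$ and $F\in C^{1,\alpha}$, then for almost every $(u,b)$ the problem $F_{u,b}$ has no point of type $(s,k)$ at which the affine hull of the active gradients contains $0$. In particular, it has no solution of this type.*

(b) *If $\alpha<\alpha(s,k)$, then there is $F\in C^{1,\alpha}$ such that, for all $(u,b)$ in a set of positive Lebesgue measure, $F_{u,b}$ has a solution and all its solutions have type $(s,k)$.*

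COROLLARY 1.1. *For each degenerate type, $G(s,k)$ is an $F_\sigma$ set of the first category in $\mathscr M$. It is Haar null if and only if $s>n$.*

COROLLARY 1.2. *Almost every canonical perturbation of every $F\in C^{1,\alpha}$ has only nondegenerate solutions if and only if $\alpha\geqslant(n-1)/(n+1)$.*

COROLLARY 1.3. *Consider programs $f(x)\to\min$ subject to $g_i(x)\leqslant0$, $i=1,\dots,d$, where $1\leqslant d<n$.*

(a) *For every law of a random $C^1$ perturbation of the data and every $\epsilon>0$ there is a $C^1$ program with the following property. With probability greater than $1-\epsilon$, the perturbed program is solvable, and at each solution all constraints are active and have zero gradient.*

(b) *Perturb the data to $f+(u,\cdot)$ and $g_i+b_i$. The active constraint gradients are linearly independent at all Karush–Kuhn–Tucker points, for almost every $(u,b)$ and every $C^{1,\alpha}$ program, if and only if $\alpha\geqslant(n-1)/(n+1)$.*

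To prove Theorem 1.1 we must cancel the derivative of an unknown perturbation at a point which itself depends on the perturbation. We first modify the problem so that the position of a solution nearly determines the derivative there. A second modification then halves the relevant part of the derivative, and the two steps are repeated.

Iteration with rapid oscillations goes back to Nash [11], and discarding a set of small measure at each step is in the spirit of Alberti [1]. In Theorem 1.2 the borderline exponent is handled by a density argument of the kind used by Bates [2]. Encoding critical values by digits is a classical device [9, 14]. We do not determine the least Hölder exponent for which the conclusion of Proposition 1.1 holds without convexity.

## 2. Proof of Proposition 1.1

Write $\ell_i=(a_i,\cdot)+b_i$. By (1.2), at a solution $x$ of type $(2,0)$ both perturbed gradients vanish.

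Let $f$ be convex. Then $x$ minimizes $f+(a_1,\cdot)$, so it is a supergradient at $a_1$ of the concave function $a\mapsto\inf(f+(a,\cdot))$. For almost every $a_1$ there is at most one such $x$. It determines $a_2=-\nabla g(x)$, and Fubini's theorem gives the assertion.

In the second case, cover a fixed ball by $O(r^{-n})$ cubes of side $r$. If $x$ lies in the cube with center $c$, then

$$|a_1+\nabla f(c)|+|a_2+\nabla g(c)|=O(r^\alpha),\qquad |(f+\ell_1-g-\ell_2)(c)|=O(r^{1+\alpha}).$$

The corresponding triples $(a_1,a_2,b_1-b_2)$ have total measure $O(r^{-n+2n\alpha+1+\alpha})$, which tends to $0$ with $r$. Proposition 1.1 is proved.

## 3. Auxiliary results

In this section $m=s\leqslant n$ and $d=m-1$, so that $k<d<n$. We write $x=(x',x'')\in R^d\times R^{n-d}$. For $\Theta\in\mathscr M$ set

$$\|\Theta\|_0=\sup|\Theta|,\qquad \|\Theta\|_1=\max\{\sup|\Theta|,\sup|D\Theta|\}.$$

LEMMA 3.1. *There are $\rho\geqslant1$ and sets $\Gamma\subset R^d\times R^{n-d}$, $\Gamma_1\subset R^1\times R^{n-d}$, each with the following properties. Distinct points of the set are at distance at least $3$. For every $(y',y'')$ in the ambient space the set contains a point $(z',z'')$ with $|z'-y'|\leqslant1/4$ and $|z''-y''|\leqslant\rho$.*

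*Proof.* Choose $a_1,\dots,a_N\in R^d$ such that each point of $R^d$ is within $1/4$ of some set $a_i+3\mathbf Z^d$. Let $\Gamma$ consist of the points $(a_i+3j',3j'')$, where $j'\in\mathbf Z^d$, $j''\in\mathbf Z^{n-d}$, and the first coordinate of $j''$ is congruent to $i$ modulo $N$. The set $\Gamma_1$ is constructed in the same way. Lemma 3.1 is proved.

Write an $m\times n$ matrix as $J=(C,E)$, where $C$ has $d$ columns. Denote by $\mathscr U$ the set of all $J$ with the following two properties.

1. The rows of $C$ are the vertices of a simplex in $R^d$ containing $0$ in its interior.
2. The matrix $B=B(J)=(\Delta C)^{-1}\Delta E$ satisfies $|B|<1/(4\rho)$.

The set $\mathscr U$ is an open cone. For $J\in\mathscr U$ let $\lambda=\lambda(J)$ be the vector of barycentric coordinates of $0$ in this simplex. All $\lambda_i$ are positive, and $C$ maps $R^d$ bijectively onto $\lambda^\perp$.

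If $x$ solves $F$ and $DF(x)=(C,E)\in\mathscr U$, then

$$\Delta F(x)=0,\qquad E=CB. \tag{3.1}$$

Indeed, the weights in (1.2) must equal $\lambda$, so all indices are active. The rows of $E-CB$ are equal to each other, and their combination with weights $\lambda$ is zero.

A compact set $K\subset\mathscr M$ is called *admissible* if there is $c$ such that $\max F(x)\geqslant|x|-c$ for all $F\in K$ and all $x$, and if

$$\mathscr J(K):=\{DF(x):\ F\in K,\ x\text{ solves }F\}\subset\mathscr U.$$

For such a set and $\gamma\geqslant0$ put

$$\Sigma_\gamma(K)=\{(F,x)\in K\times R^n:\ \max F(x)\leqslant v(F)+\gamma\}.$$

Since $v$ is continuous on $K$, these sets are compact, and they decrease to $\Sigma_0(K)$ as $\gamma\downarrow0$. The same is true of the sets of triples $(F,\tilde F,x)$ with $(F,x),(\tilde F,x)\in\Sigma_\gamma(K)$. Hence an open condition on such pairs or triples which holds for $\gamma=0$ also holds for some $\gamma>0$. We use this repeatedly, together with the following observation:

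$$\text{if }F\in K,\ \|\Theta\|_0\leqslant\gamma/2\text{ and }x\text{ solves }F+\Theta,\text{ then }(F,x)\in\Sigma_\gamma(K). \tag{3.2}$$

Let $\bar x$ solve $F\in K$. By (3.1), $DF(\bar x)$ annihilates every vector $\xi=(-Bw,w)$. Therefore, uniformly in $(F,\bar x)$ and $|w|\leqslant\rho$,

$$\max F(\bar x+r\xi)=v(F)+o(r)\quad\text{as }r\to0. \tag{3.3}$$

Given $y\in R^n$, take $z\in\Gamma$ as in Lemma 3.1 and put $w=z''-y''$. Since $|Bw|\leqslant1/4$, we obtain

$$\operatorname{dist}(y+\xi,\Gamma)\leqslant1/2. \tag{3.4}$$

Let $q$ be a continuous map from $\mathscr U$ to a finite-dimensional normed space. We say that $q$ is *$\tau$-determined on $K$* if

$$|q(DF(x))-q(D\tilde F(x))|<\tau$$

whenever $x$ is a common solution of $F,\tilde F\in K$.

LEMMA 3.2. *Let $K$ be admissible and let $\mathscr V$ be a neighborhood of $\mathscr J(K)$. If $\|\Theta\|_1$ is small enough, then $K+\Theta$ is admissible and $\mathscr J(K+\Theta)\subset\mathscr V$. If $q$ is $\tau$-determined on $K$, then it is also $\tau$-determined on $K+\Theta$ for small enough $\|\Theta\|_1$.*

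*Proof.* For small $\gamma$, the matrices $DF(x)$ with $(F,x)\in\Sigma_\gamma(K)$ form a compact subset of the interior of $\mathscr V\cap\mathscr U$. Under the last assumption, the maximum of $|q(DF(x))-q(D\tilde F(x))|$ over the corresponding triples is less than $\tau$. Both facts survive a uniformly small change of the matrices. By (3.2), Lemma 3.2 is proved.

Let $\mu$ be a finite Borel measure on an admissible set $K$. A *$\tau$-modification* of $K$ is an admissible set $K'+\Theta$, where $K'\subset K$ is compact, $\mu(K\setminus K')<\tau$ and $\|\Theta\|_1<\tau$. We equip it with the translate of $\mu|_{K'}$. When modifications are performed in succession, their tolerances add.

We call $q$ *readable* if, for all $K$, $\mu$ and $\tau>0$, it is $\tau$-determined on some $\tau$-modification of $K$. A finite tuple of readable maps is readable. To see this, treat the maps one at a time, and use Lemma 3.2 to make each modification so small that the earlier conclusions persist.

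LEMMA 3.3. *The map $J\mapsto B(J)$ is readable.*

*Proof.* It suffices to treat the $l$th row $B_l$, where $l\leqslant d$. Let $K,\mu$ and $\tau\in(0,1)$ be given. Choose $\eta>0$ with $\sqrt m\,\eta<\tau$ such that $K+\Theta$ is admissible whenever $\|\Theta\|_1\leqslant\sqrt m\,\eta$. By (3.1) there is $\gamma>0$ such that

$$DF(x)\in\mathscr U,\quad |E-CB|<\eta\tau/6\qquad\text{for }(F,x)\in\Sigma_\gamma(K). \tag{3.5}$$

For $0<\sigma<1/2$ choose a smooth function $\omega_\sigma$ on $[0,\infty)$ which is constant near $0$ and on $[5/4,\infty)$, with $0\leqslant\omega_\sigma'\leqslant1$ and $\omega_\sigma(t)=t$ on $[\sigma,1]$. Put $\Pi x=(x_l,x'')$. For $0<r<1/2$ and $y\in R^{1+n-d}$ define

$$P(x)=\eta r\,\omega_\sigma\big(\operatorname{dist}(\Pi x/r-y,\Gamma_1)\big),\qquad \Theta=P\mathbf 1.$$

The function $P$ is smooth and nonnegative, and $\|\Theta\|_1\leqslant\sqrt m\,\eta$.

Let $\bar x$ solve $F\in K$. As in (3.4), we can choose $\xi$ in (3.3) so that $\Pi(\bar x+r\xi)/r-y$ is within $1/2$ of $\Gamma_1$. Hence $v(F+\Theta)\leqslant v(F)+\eta r/2+o(r)$. We can thus fix $r$, independently of $F,y,\sigma$, so that $\|\Theta\|_0\leqslant\gamma/2$ and every solution $x$ of $F+\Theta$ satisfies $P(x)<\eta r$. Consequently,

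$$\operatorname{dist}(\Pi x/r-y,\Gamma_1)<1. \tag{3.6}$$

Since $\Delta\Theta=0$, relations (3.1) and (3.2) show that these solutions lie in the compact set

$$Z_F=\{x:\ (F,x)\in\Sigma_\gamma(K),\ \Delta F(x)=0\}.$$

By (3.5), $Z_F$ is contained in a $C^1$ manifold of dimension $n-d$. So $\Pi Z_F$ is Lebesgue null in $R^{1+n-d}$. As $\Gamma_1$ is countable, Fubini's theorem gives $y$ such that $\Pi Z_F/r-y$ misses $\Gamma_1$ for $\mu$-almost every $F$. The closed sets

$$K_\sigma=\{F\in K:\ \operatorname{dist}(\Pi Z_F/r-y,\Gamma_1)\leqslant\sigma\}$$

then decrease to a $\mu$-null set as $\sigma\downarrow0$. Choose $\sigma$ and a compact set $K'\subset K\setminus K_\sigma$ with $\mu(K\setminus K')<\tau$.

Let $F\in K'$ and let $x$ solve $F+\Theta$. The distance in (3.6) lies in $(\sigma,1)$, so $|\nabla P(x)|=\eta$. The matrix $B$ is the same for $F$ and $F+\Theta$, and $P$ depends only on $x_l$ and $x''$. Apply (3.1) to $F+\Theta$ and use (3.5) to obtain

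$$|D_{x''}P(x)-\partial_lP(x)\,B_l|<\eta\tau/6.$$

Since $|B_l|\leqslant1$ and $|\nabla P(x)|=\eta$, this gives $|\partial_lP(x)|\geqslant\eta/3$. Thus $B_l$ differs by less than $\tau/2$ from $D_{x''}P(x)/\partial_lP(x)$, which depends on $x$ alone. Lemma 3.3 is proved.

LEMMA 3.4. *The identity map $J\mapsto J$ is readable.*

*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $R^m$. For $l\leqslant d$ define continuous maps $a_l,c_l$ on $\mathscr U$ by

$$a_l=\frac{\lambda_me_l-\lambda_le_m}{(\lambda_l^2+\lambda_m^2)^{1/2}}\in\lambda^\perp,\qquad Cc_l=a_l.$$

The vectors $a_l$ are linearly independent, so $C=(a_1,\dots,a_d)(c_1,\dots,c_d)^{-1}$. At a solution we have $J=(C,CB)$. On a compact subset of $\mathscr U$ the matrix $(C,CB)$ is a uniformly continuous function of $B$ and the pairs $(a_l,c_l)$. By Lemmas 3.2 and 3.3, it is therefore enough to show that each pair $(a_l,c_l)$ is readable.

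Let $K,\mu,\tau$ be given. Choose a compact neighborhood $\mathscr V\subset\mathscr U$ of $\mathscr J(K)$ and $\eta\in(0,\tau/3)$ such that $\mathscr J(K+\Theta)\subset\mathscr V$ whenever $\|\Theta\|_1\leqslant3\eta$. Let $\delta\in(0,1)$ be small. In the rest of this proof, the constants in $O(\cdot)$ depend only on $\mathscr V$.

By Lemma 3.3, $B$ is $\delta\eta$-determined on some $\delta\eta$-modification $K_1$ of $K$. Choose $\gamma>0$ such that, whenever $(F,x),(\tilde F,x)\in\Sigma_\gamma(K_1)$,

$$DF(x)\in\mathscr U,\quad |E-CB|<\delta\eta,\quad |B(DF(x))-B(D\tilde F(x))|<\delta\eta. \tag{3.7}$$

Take $r\in(0,1)$ with $\eta r<\gamma/4$, and set

$$\Theta_2(x)=\eta r\big(\cos(x_n/r)e_l+\sin(x_n/r)e_m\big).$$

Only the last column of $D\Theta_2(x)$ is nonzero. It equals $\eta a(x)$, where $a(x)$ is a unit vector in the span of $e_l,e_m$. The set $K_1+\Theta_2$ is admissible by the choice of $\eta$. Apply Lemma 3.3 to it with tolerance $\min\{\delta\eta,\gamma/4\}$. This gives a further perturbation $\Theta_3$ and a set $K_3$, which is a $\tau$-modification of $K$.

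Let $x$ solve $F_3=F_1+\Theta_2+\Theta_3\in K_3$, where $F_1\in K_1$. Then $(F_1,x)\in\Sigma_\gamma(K_1)$ and $DF_3(x)\in\mathscr V$. Denote by $C^{(i)},E^{(i)},B^{(i)}$ the matrices associated with $DF_i(x)$, and by $e$ the last basis vector of $R^{n-d}$. By (3.1) and (3.7),

$$C^{(3)}B^{(3)}e=E^{(3)}e=E^{(1)}e+\eta a(x)+O(\delta\eta)=C^{(3)}B^{(1)}e+\eta a(x)+O(\delta\eta).$$

Hence

$$C^{(3)}c=a(x)+O(\delta),\qquad\text{where } c=(B^{(3)}-B^{(1)})e/\eta. \tag{3.8}$$

Evaluate $\lambda,a_l,c_l$ at $DF_3(x)$. By (3.8), $(\lambda,a(x))=O(\delta)$. The coordinates of $\lambda$ are bounded away from zero on $\mathscr V$, so $a_l=\pm a(x)+O(\delta)$. For small $\delta$ the sign is that of the $l$th coordinate of $a(x)$. Now (3.8) gives $c_l=\pm c+O(\delta)$, with the same sign.

Replace $F_3$ by another member of $K_3$ having the solution $x$. The vector $a(x)$ and the sign do not change. Each of $B^{(1)},B^{(3)}$ changes by less than $\delta\eta$, so $c$ changes by less than $2\delta$. Thus $(a_l,c_l)$ changes by $O(\delta)$, which is less than $\tau$ for small $\delta$. Lemma 3.4 is proved.

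Let $Q$ be the orthogonal projection of $R^n$ onto the last $n-k$ coordinates, and put

$$S=I-Q/2,\qquad \beta(K)=\max\{|JQ|:\ J\in\mathscr J(K)\}.$$

If $J\in\mathscr U$, then $JS\in\mathscr U$. Indeed, the simplex undergoes an invertible linear map, the first $k$ rows of $B$ are halved, and its other rows are unchanged.

LEMMA 3.5. *There is an absolute constant $c_0$ with the following property. For every nonempty admissible $K$, every finite Borel measure $\mu$ on $K$ and every $\tau>0$ there are a compact set $K'\subset K$ and $\Theta\in\mathscr M$ such that $K'+\Theta$ is admissible,*

$$\mu(K\setminus K')<\tau,\qquad \|\Theta\|_0<\tau,\qquad \|\Theta\|_1\leqslant c_0\beta(K)+\tau,$$

*and every element of $\mathscr J(K'+\Theta)$ is within $\tau$ of $\mathscr J(K)S$.*

*Proof.* Using radial cutoffs around the points of $\Gamma$, choose a smooth map $\Psi:R^n\to QR^n$ with $|\Psi|\leqslant1$, $|D\Psi|\leqslant c_0$ and

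$$\Psi(z)=-Q(z-z_0)/2\quad\text{if }z_0\in\Gamma,\ |z-z_0|\leqslant5/4.$$

Choose also a smooth function $W:R^n\to[0,1]$ with $|\nabla W|\leqslant c_0$, equal to $0$ where $\operatorname{dist}(z,\Gamma)\leqslant1$ and to $1$ where $\operatorname{dist}(z,\Gamma)\geqslant5/4$.

Let $\delta>0$ be small. By Lemmas 3.2 and 3.4 there is a $\delta$-modification $K_1=K'+\Theta_1$ on which the identity map is $\delta$-determined, and such that $\mathscr J(K_1)$ lies within $\delta$ of $\mathscr J(K)$.

Let $(F_0,x_0)\in\Sigma_0(K_1)$. By compactness, $|DF(x)-DF_0(x_0)|<\delta$ for all $(F,x)\in\Sigma_0(K_1)$ with $x$ close enough to $x_0$. A partition of unity therefore gives a smooth, compactly supported matrix function $A$, with values in $\operatorname{conv}(\{0\}\cup\mathscr J(K_1))$, such that $|DF(x)-A(x)|<\delta$ on $\Sigma_0(K_1)$. Choose $\gamma>0$ such that

$$|DF(x)-A(x)|<\delta,\quad \operatorname{dist}(DF(x),\mathscr J(K_1))<\delta\qquad\text{on }\Sigma_\gamma(K_1). \tag{3.9}$$

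Define

$$\Theta_2(x)=rA(x)\Psi(x/r)+6\delta rW(x/r)\mathbf 1.$$

For small $r$ we have $\|\Theta_2\|_0<\min\{\delta,\gamma/2\}$ and

$$D\Theta_2(x)=A(x)D\Psi(x/r)+O(\delta), \tag{3.10}$$

with a constant depending only on $m$. Moreover, for small $r$, (3.9) and Taylor's formula give

$$\big|\max(F+\Theta_2)(x)-\max F(x+r\Psi(x/r))-6\delta rW(x/r)\big|\leqslant2\delta r \tag{3.11}$$

for all $(F,x)\in\Sigma_\gamma(K_1)$.

Let $\bar x$ solve $F\in K_1$. By (3.4), choose $\xi$ in (3.3) so that $z=\bar x/r+\xi$ is within $1/2$ of some $z_0\in\Gamma$. The point $\hat x=r(z_0+S^{-1}(z-z_0))$ satisfies

$$W(\hat x/r)=0,\qquad \hat x+r\Psi(\hat x/r)=\bar x+r\xi,\qquad |\hat x-\bar x|=O(r).$$

For small $r$, uniformly in $F$, we have $(F,\hat x)\in\Sigma_\gamma(K_1)$, and (3.3) and (3.11) yield

$$v(F+\Theta_2)\leqslant v(F)+3\delta r.$$

Now let $x$ solve $F+\Theta_2$. By (3.2), (3.11) and the last inequality, $6W(x/r)\leqslant5$. Hence $D\Psi(x/r)=-Q/2$, and (3.9), (3.10) imply

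$$D(F+\Theta_2)(x)=DF(x)S+O(\delta).$$

This matrix is within $O(\delta)$ of the compact set $\mathscr J(K)S\subset\mathscr U$. Finally, $D\Psi=QD\Psi$, so (3.10) gives $\sup|D\Theta_2|\leqslant c_0\beta(K)+O(\delta)$. For small $\delta$ all assertions hold with $\Theta=\Theta_1+\Theta_2$. Lemma 3.5 is proved.

## 4. Proof of Theorem 1.1

We may assume that $\epsilon<1$. Choose a compact set $K^*\subset\mathscr M$ with $\mu(K^*)>1-\epsilon/2$, and a smooth function $\phi$ such that

$$\phi(x)\geqslant|x|+|\Phi(x)|\quad\text{for all }\Phi\in K^*,\ x\in R^n.$$

It suffices to treat the case $m=s$. Indeed, if $m>s$, apply that case with $\epsilon/2$ to the law of the first $s$ components, and put $f_i=f_1-2\phi-1$ for $i>s$. These additional indices are never active when $\Phi\in K^*$.

Let $m=s$. Fix $C_0$ with $(C_0,0)\in\mathscr U$, and put

$$F^0(x)=\phi(x)\mathbf 1+TC_0x',\qquad T>0.$$

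For $\Phi\in K^*$ we have $\max(F^0+\Phi)(x)\geqslant|x|$, so all solutions lie in the ball $|x|\leqslant2\phi(0)$. On this ball $T^{-1}D(F^0+\Phi)\to(C_0,0)$ uniformly as $T\to\infty$. Fix $T$ so large that $K_0=F^0+K^*$ is admissible.

For $J\in\mathscr J(K_0)$ the matrix $\Delta J(I-Q)$ has rank $k$. Choose $\tau_0\in(0,\epsilon/2)$ such that $\Delta\tilde J$ has rank at least $k$ for every $\tilde J$ within $\tau_0$ of the compact set $\mathscr J(K_0)(I-Q)$.

Apply Lemma 3.5 repeatedly, with tolerances $\tau_j$, to obtain admissible sets $K_j\subset K_{j-1}+\Theta_j$, $j\geqslant1$. After constructing $K_j$, choose $\gamma_j>0$ such that

$$|\Delta F(x)|<1/j,\quad \operatorname{dist}(DF(x),\mathscr J(K_j))<1/j\qquad\text{on }\Sigma_{\gamma_j}(K_j). \tag{4.1}$$

The tolerances are chosen to satisfy

$$\tau_j\leqslant2^{-j}\min\{\tau_0,\gamma_1,\dots,\gamma_{j-1}\}.$$

Since $SQ=Q/2$, we have $\beta(K_j)\leqslant\beta(K_{j-1})/2+\tau_j$. Therefore $\sum\beta(K_j)<\infty$ and $\sum\|\Theta_j\|_1<\infty$. Set

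$$F^j=F^0+\Theta_1+\dots+\Theta_j,\qquad F=\lim_{j\to\infty}F^j,\qquad K=\bigcap_{j\geqslant0}(K_j-F^j).$$

Then $F\in\mathscr M$, the set $K$ is compact, and $\mu(K)>1-\epsilon$.

Let $\Phi\in K$. The function $\max(F+\Phi)$ is coercive, so it has a minimizer. Let $x$ be any minimizer, and put $J=D(F+\Phi)(x)$. For each $j\geqslant1$ we have $\|F-F^j\|_0\leqslant\gamma_j/2$, so by (3.2) the pair $(F^j+\Phi,x)$ belongs to $\Sigma_{\gamma_j}(K_j)$. Letting $j\to\infty$ in (4.1), we find that all $s$ indices are active at $x$, and that $J$ is a limit of matrices $J_j\in\mathscr J(K_j)$.

As $\beta(K_j)\to0$, we get $JQ=0$, and so $\operatorname{rank}\Delta J\leqslant k$. On the other hand, $S(I-Q)=I-Q$. Hence each $J_j(I-Q)$, and therefore also $J$, is within $\sum_{j\geqslant1}\tau_j\leqslant\tau_0$ of $\mathscr J(K_0)(I-Q)$. Thus $\operatorname{rank}\Delta J=k$, and $x$ has type $(s,k)$. Theorem 1.1 is proved.

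## 5. Proof of Theorem 1.2

*Proof of* (a). There are finitely many possible active sets, so by Fubini's theorem we may assume that $m=s$. Put $H=\Delta F$, $t=-\Delta b$ and $Z=\{x:\operatorname{rank}DH(x)=k\}$. A point of the kind in question satisfies

$$x\in Z,\qquad t=H(x),\qquad u=-\nabla f_s(x)+DH(x)^T\xi \tag{5.1}$$

for some $\xi\in R^{s-1}$. Taking a countable union, we may restrict $\xi$ to a fixed ball. For $V\subset R^n$ let $\mathscr E(V)$ be the set of pairs $(u,t)$ given by (5.1) with $x\in V$. We must show that each point of $Z$ has a neighborhood $V$ for which $\mathscr E(V)$ is null.

After reordering the components of $H$, the inverse function theorem gives local $C^{1,\alpha}$ coordinates $(y,z)\in R^k\times R^{n-k}$ in which

$$H=(y,\tilde H(y,z)),\qquad D_z\tilde H=0\text{ on }Z.$$

We work in a relatively compact part of this chart. Let $V$ be a coordinate ball of small radius $r$ with center in $Z$. The corresponding vectors $u$ lie within $O(r^\alpha)$ of a bounded part of a $k$-dimensional affine subspace. For fixed $y$, the oscillation of $\tilde H(y,\cdot)$ on $V$ is at most $2r\sup_V|D_z\tilde H|$. So the outer measure of $\mathscr E(V)$ is

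$$O\Big(r^{\alpha(n-k)}\,r^k\,\big(r\sup_V|D_z\tilde H|\big)^{s-1-k}\Big). \tag{5.2}$$

The supremum is $O(r^\alpha)$, and the hypothesis says that

$$\alpha(n-k)+k+(1+\alpha)(s-1-k)\geqslant n.$$

Thus (5.2) is $O(r^n)$, uniformly in the center. In particular, $\mathscr E$ takes null sets to null sets.

If the center is a density point of $Z$, then every point of $V$ is within $o(r)$ of $Z$, and the supremum is $o(r^\alpha)$. For $\alpha=0$ this estimate follows from continuity. Since $s-1-k\geqslant1$, the quantity (5.2) is then $o(r^n)$. For any $\delta>0$, Vitali's theorem lets us cover almost all of $Z$ in our neighborhood by disjoint small balls $V$ such that $\mathscr E(V)$ has outer measure at most $\delta$ times the volume of $V$. Letting $\delta\to0$ proves (a).

*Proof of* (b). It suffices to treat $m=s$, because additional functions $f_i=f_1-1$ are inactive when $b_i<b_1+1$.

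Assume first that $k=0$, and put $d=s-1$. The hypothesis reads $(1+\alpha)(n+d)<2n$; in particular $d<n$. For an integer $L\geqslant64$ set

$$\Lambda=L^d,\qquad M=L^n,\qquad T=32n,\qquad N=(2T\Lambda M)^{1/2},\qquad a=(2M)^{-1}.$$

Then $\Lambda^n=M^d$, $aN^2=T\Lambda$ and $N\geqslant64\sqrt n\,\Lambda$. Fix $L$ so large that $N^{1+\alpha}<M$.

Choose a smooth $\mathbf Z^n$-periodic function $\psi\geqslant0$ such that

$$\psi(z)=|z|^2/2\ \text{ if }|z|\leqslant1/8,\qquad \psi(z)\geqslant|z|^2/2\ \text{ if }|z|\leqslant1/4,$$

and $\psi(z)=\Lambda$ if $\operatorname{dist}(z,\mathbf Z^n)\geqslant1/4$. Choose a smooth $\Lambda\mathbf Z^n$-periodic map $\theta:R^n\to[0,M-1]^d$ which is constant on the ball of radius $1/3$ around each integer point and induces a bijection of $\mathbf Z^n/\Lambda\mathbf Z^n$ onto $\{0,\dots,M-1\}^d$. Define

$$p(x)=\frac{|x|^2}{2}+\sum_{j=1}^\infty a^j\psi(N^jx),\qquad h(x)=\sum_{j=1}^\infty M^{-j}\theta(N^jx).$$

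Both series converge in the $C^{1,\alpha}$ norm, since $N^{1+\alpha}<M$. Let $w_1,\dots,w_s$ be the vertices of a simplex in $R^d$ containing the ball of radius $4d\Lambda$ around $0$, and put

$$f_i=p+(w_i,h),\qquad i=1,\dots,s.$$

Denote by $\mathscr D$ the set of $t\in[0,1]^d$ all of whose coordinates are at distance greater than $a^j/(4d)$ from $M^{-j}\mathbf Z$, for every $j\geqslant1$. Its complement in the cube has measure at most $\sum_{j\geqslant1}M^ja^j/2=1/2$. Hence the vectors $b$ with

$$b_i=c-(w_i,t),\qquad c\in R^1,\ t\in\mathscr D,$$

form a set of positive measure. Fix such a $b$ and any $u\in R^n$. Up to the constant $c$, the cost function of $F_{u,b}$ is

$$\varphi(x)=p(x)+(u,x)+\max_i(w_i,h(x)-t).$$

It is coercive, and its last term is at least $4d\Lambda|h(x)-t|$. We show that $h(x)=t$ and $Dh(x)=0$ at every minimizer $x$.

Write $t=\sum_{j\geqslant1}M^{-j}t_j$ with $t_j\in\{0,\dots,M-1\}^d$. For $j\geqslant0$ and $z_1,\dots,z_j\in\mathbf Z^n$ consider the quadratic function

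$$q_j(x)=\frac{|x|^2}2+(u,x)+\sum_{i=1}^j\frac{a^i}2|N^ix-z_i|^2=\nu_j+\frac{\kappa_j}2|x-y_j|^2.$$

The second equality defines $\nu_j$ and $y_j$, and $\kappa_j=\sum_{i=0}^j(T\Lambda)^i$ lies between $(T\Lambda)^j$ and $2(T\Lambda)^j$. Call a finite or infinite sequence $(z_i)$ a *chain* if, for all its indices,

$$\theta(z_i)=t_i,\qquad |z_i-N^iy_{i-1}|\leqslant2\sqrt n\,\Lambda. \tag{5.3}$$

We claim that every chain of length $j\geqslant0$ satisfies

$$\inf(\varphi)\leqslant\nu_j+a^{j+1}\Lambda/64. \tag{5.4}$$

By the periodicity of $\theta$, the chain extends to an infinite one with $|z_i-N^iy_{i-1}|\leqslant\sqrt n\,\Lambda/2$ for $i>j$. Evaluating $q_i$ at $N^{-i}z_i$ gives

$$0\leqslant\nu_i-\nu_{i-1}\leqslant\tfrac12\kappa_{i-1}N^{-2i}\,n\Lambda^2/4\leqslant a^i\Lambda/128,\qquad i>j. \tag{5.5}$$

For every $i\geqslant1$ the point $y_i$ lies on the segment from $y_{i-1}$ to $N^{-i}z_i$, and

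$$|N^iy_i-z_i|=\frac{\kappa_{i-1}}{\kappa_i}|N^iy_{i-1}-z_i|\leqslant\frac1{16},\qquad |y_i-y_{i-1}|\leqslant2\sqrt n\,\Lambda N^{-i}.$$

Hence $y_i$ converges to a point $y$ with $N^i|y-y_i|\leqslant1/16$ and $|N^iy-z_i|\leqslant1/8$ for all $i\geqslant1$. It follows that $h(y)=t$ and $\varphi(y)=\lim q_i(y)$. Since $\kappa_i|y-y_i|^2\leqslant a^i$, this limit equals $\lim\nu_i$. Summing (5.5) proves (5.4).

Now let $x$ minimize $\varphi$. We construct by induction an infinite chain with

$$|N^ix-z_i|<1/4. \tag{5.6}$$

Suppose that $z_1,\dots,z_j$ have been found, where $j\geqslant0$. By (5.6), $p(x)+(u,x)\geqslant q_j(x)+a^{j+1}\psi(N^{j+1}x)$. Together with (5.4) this gives

$$\frac{\kappa_j}2|x-y_j|^2+a^{j+1}\psi(N^{j+1}x)+4d\Lambda|h(x)-t|\leqslant\frac{a^{j+1}\Lambda}{64}. \tag{5.7}$$

All three terms on the left are nonnegative. The bound on the second gives $z_{j+1}\in\mathbf Z^n$ satisfying (5.6). The bound on the first gives $N^{j+1}|x-y_j|\leqslant\sqrt n\,\Lambda$, so $z_{j+1}$ satisfies the inequality in (5.3). Finally,

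$$h(x)\in\sum_{i=1}^jM^{-i}t_i+M^{-j-1}\big(\theta(z_{j+1})+[0,1]^d\big).$$

If $\theta(z_{j+1})\neq t_{j+1}$, then in some coordinate a point of $M^{-j-1}\mathbf Z$ lies between $h(x)$ and $t$. As $t\in\mathscr D$, this implies $|h(x)-t|>a^{j+1}/(4d)$, contrary to (5.7). The induction is complete.

Letting $j\to\infty$ in (5.7), we obtain $h(x)=t$. By (5.6), every term of the series for $h$ is constant near $x$, so $Dh(x)=0$. Thus all $s$ functions are active at $x$ and have the same gradient. This proves (b) for $k=0$.

Let $k>0$. The number $\alpha(s,k)$ in dimension $n$ equals $\alpha(s-k,0)$ in dimension $n-k$. Let $f^0_1,\dots,f^0_{s-k}$ be the functions just constructed on $R^{n-k}$. For $(x,y)\in R^{n-k}\times R^k$ consider the $s$ functions

$$f_i^0(x)-\sum_{l=1}^ky_l\quad(1\leqslant i\leqslant s-k),\qquad y_l\quad(1\leqslant l\leqslant k).$$

Write $u=(u',u'')$ and $b=(b',b'')$ accordingly. Take $b'$ in the set of positive measure found above, and $u''$ so small that the numbers

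$$\lambda_0=\frac{1+\sum_lu''_l}{k+1},\qquad \lambda_l=\lambda_0-u''_l\quad(1\leqslant l\leqslant k)$$

are positive. Their sum is $1$. With $\varphi_0=\max_i(f^0_i+b'_i)$, the perturbed cost satisfies

$$\max\Big\{\varphi_0(x)-\sum_ly_l,\ y_1+b''_1,\dots,y_k+b''_k\Big\}+(u',x)+(u'',y)\geqslant\lambda_0\varphi_0(x)+(u',x)+\sum_{l\geqslant1}\lambda_lb''_l.$$

Equality holds exactly when the $k+1$ entries of the maximum coincide, and for each $x$ this happens for exactly one $y$. So the solutions correspond to the minimizers of $\varphi_0+(u'/\lambda_0,\cdot)$. By the case $k=0$, solutions exist, all $s$ functions are active at each of them, and the first $s-k$ gradients coincide. The $y$-components of the gradients show that their affine hull has dimension $k$. Theorem 1.2 is proved.

## 6. Proofs of the corollaries

*Proof of Corollary 1.1.* The pairs $(F,x)$ for which $x$ is a solution of type $(s,k)$ form an $F_\sigma$ subset of $\mathscr M\times R^n$. Since $R^n$ is $\sigma$-compact, its projection $G(s,k)$ is an $F_\sigma$ set. Smooth maps are dense in $\mathscr M$, so Theorem 1.2(a) with $\alpha=1$ shows that $G(s,k)$ has empty interior. Hence it is of the first category.

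If $s>n$, then $\alpha(s,k)\leqslant0$, and by Theorem 1.2(a) the standard Gaussian measure on the perturbations $(u,\cdot)\mathbf 1+b$ vanishes on every translate of $G(s,k)$. If $s\leqslant n$, Theorem 1.1 shows that no probability measure has this property.

*Proof of Corollary 1.2.* With $n'=n-k$ and $d=s-1-k\geqslant1$ we have $\alpha(s,k)=(n'-d)/(n'+d)$. The largest value is $\alpha(2,0)=(n-1)/(n+1)$. The assertion now follows from Theorem 1.2.

*Proof of Corollary 1.3.* Associate with the program the map $F=(f,f+g_1,\dots,f+g_d)$. This is an invertible linear change of the data, and $\max F=f$ on the feasible set. If $F$ has solutions and all of them are feasible, then they are exactly the solutions of the program. So (a) follows from Theorem 1.1 with type $(d+1,0)$.

At a Karush–Kuhn–Tucker point, the affine hull of the active gradients of $F$ contains $0$. These gradients are affinely independent exactly when the active constraint gradients are linearly independent. Sufficiency in (b) thus follows from Theorem 1.2(a). Necessity follows from the example of type $(2,0)$ in Section 5: at its solutions the perturbed objective has zero gradient, and the first constraint is active with zero gradient.
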